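\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathrm P}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\dK}{d_{\rm K}}
\newcommand{\dTV}{d_{\rm TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Parametric Stein operators and Gaussian approximation\\ under concentration of the observed information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
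Consider a $d$-parameter model with a positive, twice continuously differentiable likelihood. No independence, mixing or martingale structure is assumed. Suppose that the observed information at the true parameter is within a small $\eps$ of the identity, in mean operator norm, for all parameters in a ball of radius $L=\log(1/\eps)$. We use the parametric Stein operator of Ley and Swan to determine how much Gaussian behaviour this forces. At the centre of the ball, the worst-case Kolmogorov distance between a coordinate of the score and the standard Gaussian is $\frac12\sqrt{\pi/L}+O(L^{-1}\log L)$ in every dimension. For $d^{3/2}\le L$, the worst-case Le Cam distance to the Gaussian shift experiment on the ball of radius $\sqrt L/10$ is of exact order $d^{3/2}/L$. The chi-square approximation of the score statistic needs much less. If $\delta=2\eps\sqrt d$ is small and the hypothesis holds up to radius $d^{1/4}\log(1/\delta)$, its error is $O(1/\sqrt{\log(1/\delta)})$ uniformly in $d$. This rate is attained for $d=1$ and for $d\ge16\log(1/\delta)$.
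\end{abstract}

\noindent\emph{AMS subject classifications}: Primary 62E17; Secondary 60F05, 62B15

\noindent\emph{Keywords}: Berry--Esseen bound; Le Cam distance; observed information; score function; Stein's method.

\section{Introduction}

Let $g(\cdot;\theta)$ be a parametric density with $\theta\in\R^d$, and let $X\sim g(\cdot;\theta)$ stand for an entire data set. Write $S_\theta=\nabla_\theta\log g(X;\theta)$ for the score and $J_\theta=-\nabla_\theta^2\log g(X;\theta)$ for the observed information, with the parameter scaled so that the Fisher information is close to the identity. The usual justification of likelihood methods has two ingredients: a law of large numbers for $J_\theta$ and a central limit theorem for $S_\theta$. Error bounds are obtained by quantifying the second, and this requires structure in the data. They are known for independent observations \cite{Pf71}, in explicit form through Stein's method \cite{AR17,AL17,AR20}, and for $m$-dependent observations \cite{An17}.

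In the limit, however, the second ingredient is redundant. Since $g(\cdot;\theta)$ integrates to one for every $\theta$, a log-likelihood that is asymptotically quadratic with non-random curvature must have an asymptotically Gaussian score. This principle belongs to Le Cam's theory \cite{LY00} and underlies Sweeting's general theorem on maximum likelihood \cite{Sw80}. Geyer \cite{Ge13} has advocated it as a basis for inference from a single complicated data set. These are limit theorems. To our knowledge, the error that the principle allows has not been determined, even for one parameter.

The parametric Stein operator of Ley and Swan \cite{LS} is well suited to this question. They associate with a one-parameter family the operator $\T(f,g)=\partial_\theta(fg)/g$, which differentiates in the parameter and hence requires nothing of the sample space. They use it for characterizations and variance bounds. If it is applied to a function of the score, it gives
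\begin{equation}\label{eq:basic}
\T(F(S_\theta),g)=S_\theta F(S_\theta)-J_\theta F'(S_\theta).
\end{equation}
For $J_\theta=1$ this is the Gaussian Stein operator. The difficulty is that \eqref{eq:basic} need not have mean zero. Formally its mean is $\partial_\theta\E_\theta F(S_\theta)$, and the test functions in \cite{LS} are required to have a mean that does not depend on $\theta$. We control this extra term by using the identities for all nearby $\theta$ together.

Our hypothesis is that $\E_\theta\|J_\theta-I\|\le\eps$ for $|\theta|\le L=\log(1/\eps)$, with $\eps$ small. It involves the observed information only at the true parameter. In Section~\ref{sec:op} we show that it makes the score Gaussian at all frequencies up to nearly $\sqrt{2L}$, and that this threshold is exact. Section~\ref{sec:bounds} contains the three main bounds.
\begin{enumerate}
\item Under $\PP_0$, each coordinate of $S_0$ is within $(\frac12+o(1))\sqrt{\pi/L}$ of the standard Gaussian in Kolmogorov distance. The constant is optimal (Theorem~\ref{thm:BE}).
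\item The statistic $|S_0|^2$ is approximately $\chi^2_d$ as soon as $\eps\sqrt d$ is small, provided the hypothesis holds on a ball of radius slightly larger than $d^{1/4}$. The error bound does not otherwise depend on $d$ (Theorem~\ref{thm:chi}).
\item For $d^{3/2}\le L$, the worst-case Le Cam distance to the Gaussian shift on $\{|\theta|\le\sqrt L/10\}$ is of order $d^{3/2}/L$ (Theorem~\ref{thm:LC}).
\end{enumerate}
Thus an accuracy $\eps$ that is polynomial in $1/d$ validates the score test, whereas a guarantee of equivalence with the Gaussian experiment requires $\log(1/\eps)\gg d^{3/2}$. The longer proofs are collected in Section~\ref{sec:proofs}.

\begin{remark}
These rates are logarithmic, and for independent observations the classical bounds are far smaller. Our lower bounds show that such an improvement needs more than a nearly quadratic likelihood: in the extremal examples $J_\theta$ is not even random. Our hypothesis and Sweeting's are not nested. He allows convergence in probability to a random limit, but also needs uniform control of $J_u$ under $\PP_\theta$ for $u\ne\theta$.
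\end{remark}

\begin{remark}
For a natural exponential family, the first result is a Tauberian remainder theorem for the Gaussian kernel, a setting in which logarithmic remainders are classical \cite{Ga71}. We also borrow several standard devices: almost analytic extensions, the Beurling--Selberg functions \cite{Va85,Mo94}, Gaussian mixtures of alternatives \cite{IS03}, and the flatness of Gaussian sums over fine lattices \cite{MR07}.
\end{remark}

\section{Parametric Stein operators and the observed information}\label{sec:op}

Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space and let $\Theta\subseteq\R^d$ be open. By a \emph{model} we mean a measurable function $g:\mathcal X\times\Theta\to(0,\infty)$ that is twice continuously differentiable in $\theta$ and satisfies $\int g(x;\theta)\,d\mu(x)=1$ for all $\theta$. We do not assume that derivatives may be taken under this integral.

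We write $g_\theta=g(\cdot;\theta)$, and $\PP_\theta$, $\E_\theta$ for the corresponding law and expectation. Further, $B_R$ is the closed ball of radius $R$ about $0$, $\|\cdot\|$ is the operator norm, and $Z$ is a standard Gaussian variable or vector, with density $\phi$. The Kolmogorov and total variation distances are $\dK$ and $\dTV$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\eps_0>0$ is a sufficiently small absolute constant.

\begin{definition}
Let $0<\eps\le\eps_0$, and put $L=\log(1/\eps)$ and $\omega=\sqrt{2L}$. A model is \emph{$\eps$-quadratic} if $B_L\subset\Theta$ and
\begin{equation}\label{eq:hyp}
\E_\theta\|J_\theta-I\|\le\eps\qquad\text{for all }\theta\in B_L.
\end{equation}
\end{definition}

For an $\R^d$-valued test function $f(x;\theta)$, the multiparameter form of the operator of \cite{LS} is
\[
\T(f,g)=\frac{\dv_\theta(fg)}{g}=\dv_\theta f+f\cdot S_\theta .
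\]
For $d=1$ and $f=e^{itS_\theta}$, identity \eqref{eq:basic} becomes an approximate Cauchy--Riemann equation in $\theta+it$. This leads to the following result, proved in Section~\ref{sec:proofs}.

\begin{theorem}[Frequency bound]\label{thm:freq}
In an $\eps$-quadratic model, for all $|\theta|\le L/2$ and $|\xi|\le\omega$,
\[
\big|\E_\theta e^{i\xi\cdot S_\theta}-e^{-|\xi|^2/2}\big|\le C\omega\,e^{-(\omega-|\xi|)^2/2}.
\]
\end{theorem}

We next look at two classes of models. In the first, the mean of \eqref{eq:basic} causes no trouble. The second shows that the threshold $\omega$ is exact.

\subsection{Transformation models and random parameters}

\begin{proposition}\label{prop:avg}
Let $d=1$ and suppose that $\E_\theta|J_\theta-1|\le\eps$ on $[-R,R]\subset\Theta$. If $\vartheta$ is uniform on $[-R,R]$ and $X\sim\PP_\vartheta$ given $\vartheta$, then
\[
\dTV(S_\vartheta,Z)\le2\eps+\sqrt{\pi/2}\,/R .
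\]
If the law of $S_\theta$ under $\PP_\theta$ does not depend on $\theta$, then $\dTV(S_\theta,Z)\le2\eps$.
\end{proposition}

\begin{proof}
Let $h:\R\to[0,1]$ be continuous. The equation $F'(s)-sF(s)=h(s)-\E h(Z)$ has a solution with $|F|\le\sqrt{\pi/2}$ and $|F'|\le2$ \cite[Lemma 2.4]{CGS11}. Multiply \eqref{eq:basic} by $g$ and integrate, first in $\theta$ and then in $x$:
\[
\int_{-R}^R\big(\E_\theta h(S_\theta)-\E h(Z)\big)d\theta
=\int_{-R}^R\E_\theta\big[(1-J_\theta)F'(S_\theta)\big]d\theta-\Big[\E_\theta F(S_\theta)\Big]_{\theta=-R}^{\theta=R}.
\]
Both claims follow, the last term being zero in the second case.
\end{proof}

The second statement covers the location, scale and sinh-arcsinh models of \cite{LS}, when they are models in our sense and scale is parametrized by its logarithm. Indeed, each is generated by a one-parameter group. The first statement is in the spirit of the prior-averaged expansions of Woodroofe \cite{Wo89} and of Bickel and Ghosh \cite{BG90}.

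\subsection{Lattice models}\label{sec:lattice}

Let $\Gamma\subset\R^d$ be a lattice of covolume $|\Gamma|$, with dual $\Gamma^*=\{\xi:\xi\cdot\Gamma\subset2\pi\mathbb Z\}$. By Poisson summation,
\[
\rho(\theta):=|\Gamma|\sum_{x\in\Gamma}\phi(x-\theta)=\sum_{\xi\in\Gamma^*}e^{-|\xi|^2/2}\cos(\xi\cdot\theta).
\]
The \emph{lattice model} is $g(x;\theta)=|\Gamma|\,\phi(x-\theta)/\rho(\theta)$, with $\mu$ the counting measure on $\Gamma$. It has $S_0(x)=x$ and $J_\theta=I+\nabla^2\log\rho(\theta)$. Put
\[
\eta=\sum_{\xi\in\Gamma^*\setminus\{0\}}(1+|\xi|^2)e^{-|\xi|^2/2}.
\]
Then $|\rho-1|\le\eta$, $|\nabla\rho|\le\eta/2$ and $\|\nabla^2\rho\|\le\eta$. If $\eta\le\eps/2$, it follows that $\|J_\theta-I\|\le\eps$ for all $x$ and all $\theta\in\R^d$.

Take $d=1$ and $\Gamma^*=a\mathbb Z$ with $a^2=2L+4\log L$. Then $\eta\le3(1+a^2)\eps/L^2\le\eps/2$, so the model is $\eps$-quadratic. The characteristic function of its score has modulus one at the frequency $a=\omega+o(1)$. Moreover,
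\begin{equation}\label{eq:atom}
\PP_0(S_0=0)=\frac{\sqrt{2\pi}}{a\rho(0)}=\sqrt{\frac\pi L}\,\Big(1+O\Big(\frac{\log L}L\Big)\Big).
\end{equation}
In particular, the linear bound of Proposition~\ref{prop:avg} does not extend to a fixed parameter in a general model.

\section{Gaussian approximation bounds}\label{sec:bounds}

In the first two subsections all laws are taken under $\PP_0$.

\subsection{The score and the maximum likelihood estimator}

\begin{theorem}[Normal approximation]\label{thm:BE}
In an $\eps$-quadratic model, for every unit vector $v$,
\begin{equation}\label{eq:BE}
\dK(v\cdot S_0,Z)\le\frac12\sqrt{\frac\pi L}+C\,\frac{\log L}L .
\end{equation}
For every $d$ there are an $\eps$-quadratic model and a unit vector for which the left side is at least $\frac12\sqrt{\pi/L}-C(\log L)/L$.
\end{theorem}

\begin{remark}
Let $d=1$, parametrize the model by Fisher arc length, and assume that the Bartlett identities hold. Then $\E_\theta J_\theta=1$ and $\E_\theta J_\theta S_\theta=\frac12\E_\theta S_\theta^3$. Hence
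\[
\E_\theta(J_\theta-1)^2=\gamma_\theta^2+\tfrac14(\E_\theta S_\theta^3)^2,
\]
where $\gamma_\theta$ is Efron's statistical curvature \cite{Ef75}. So small curvature and small skewness along a long enough arc of the model imply that the score is nearly Gaussian.
\end{remark}

For $d=1$, let $\hat\theta$ be the first zero of $\theta\mapsto S_\theta$ in $[-L,L]$ that is met when moving from $0$ in the direction of $S_0$. Put $\hat\theta=0$ if $S_0=0$ or if there is no such zero. When $\Theta$ is an interval and the log-likelihood is strictly concave, such a zero is the maximum likelihood estimator. Let $\hat r=\sgn(\hat\theta)\{2\log(g_{\hat\theta}/g_0)\}^{1/2}$ be the signed likelihood root.

\begin{corollary}
In an $\eps$-quadratic model with $d=1$, the zero above exists with probability at least $1-C/L^2$. Both assertions of Theorem~\ref{thm:BE} hold with $\hat\theta$ or $\hat r$ in place of $v\cdot S_0$.
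\end{corollary}

\begin{proof}
Let $\Sigma$ be the segment from $0$ to the zero, or to the endpoint $L\sgn S_0$ if there is none. We have $g_\theta\ge g_0$ on $\Sigma$, so
\[
\E_0\int_\Sigma|J_\theta-1|\,d\theta\le\int_{-L}^L\E_\theta|J_\theta-1|\,d\theta\le2L\eps .
\]
By Markov's inequality and \eqref{eq:tail} below, outside an event of probability $C/L^2$ we have $|S_0|\le L/2$ and $|S_\theta-(S_0-\theta)|\le\sqrt\eps$ on $\Sigma$. Then the zero exists, $|\hat\theta-S_0|\le\sqrt\eps$ and $|\hat r^2-S_0^2|\le CL\sqrt\eps$. As $\hat r$ has the sign of $S_0$, both statistics are within $1/L$ of $S_0$, which proves the upper bound. In the lattice model both have the atom \eqref{eq:atom} at zero.
\end{proof}

\subsection{The chi-square approximation}

When $d$ is large, Theorem~\ref{thm:freq} reaches too few frequencies to control $|S_0|^2$ directly. A different choice of test function gives a bound that is uniform in $d$.

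\begin{theorem}[Chi-square approximation]\label{thm:chi}
Let $0<\delta\le\eps_0$, $\ell=\log(1/\delta)$ and $R=d^{1/4}\ell$. Suppose that $B_R\subset\Theta$ and
\begin{equation}\label{eq:hyp2}
d^{1/4}\,\E_\theta\|J_\theta-I\|+d^{-1/2}\,\E_\theta|\tr(J_\theta-I)|\le\delta\qquad\text{for all }\theta\in B_R .
\end{equation}
Then
\begin{equation}\label{eq:chi}
\dK(|S_0|^2,\chi^2_d)\le C/\sqrt\ell .
\end{equation}
If $d=1$ or $d\ge16\ell$, there is a model with $\|J_\theta-I\|\le\delta/(2\sqrt d)$ on $B_R$ for which the left side of \eqref{eq:chi} is at least $c/\sqrt\ell$.
\end{theorem}

If $\E_\theta\|J_\theta-I\|\le\eps$ on $B_R$, then \eqref{eq:hyp2} holds with $\delta=2\eps\sqrt d$. By the lower bound, the resulting condition $\eps\sqrt d\to0$ cannot be weakened.

Finite-sample Wilks expansions, such as Spokoiny's \cite{Sp12}, reduce the likelihood ratio statistic to $|S_0|^2$. The law of the latter then has to be found by a separate argument, which Theorem~\ref{thm:chi} supplies.

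\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:chi}, suppose also that $B=B_{\ell\sqrt d}\subset\Theta$ and that $\PP_0(\sup_{\theta\in B}\|J_\theta-I\|>\delta/\sqrt d)\le\delta$. Then \eqref{eq:chi} holds with $W=2\sup_{\theta\in B}\log(g_\theta/g_0)$ in place of $|S_0|^2$.
\end{corollary}

\begin{proof}
Put $s=\delta/\sqrt d$. Outside an event of probability $C/\sqrt\ell$, we have $|S_0|\le\ell\sqrt d/2$ and $\|J_\theta-I\|\le s$ on $B$. Taylor's formula then gives $|S_0|^2/(1+s)\le W\le|S_0|^2/(1-s)$. It remains to note that $\dK(\chi_d^2/(1\pm s),\chi^2_d)\le Cs\sqrt d=C\delta$.
\end{proof}

\subsection{The Le Cam distance}

For two families $\mathcal P=(P_\theta)$ and $\mathcal Q=(Q_\theta)$ with the same parameter set, the deficiency of $\mathcal P$ with respect to $\mathcal Q$ is $\inf_K\sup_\theta\dTV(KP_\theta,Q_\theta)$, where $K$ runs over Markov kernels. The Le Cam distance $\Delta(\mathcal P,\mathcal Q)$ is the larger of the two deficiencies. It controls the difference in attainable risks for all decision problems with loss in $[0,1]$; see \cite{LY00}.

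\begin{theorem}[Gaussian shift approximation]\label{thm:LC}
Let $d^{3/2}\le L$ and $r=\sqrt L/10$. Every $\eps$-quadratic model satisfies
\[
\Delta\Big((\PP_\theta)_{\theta\in B_r},\ (\mathcal N(\theta,I))_{\theta\in B_r}\Big)\le C\,\frac{d^{3/2}}L .
\]
For all such $d$ and $\eps$, there is an $\eps$-quadratic model for which this distance is at least $c\,d^{3/2}/L$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

We repeatedly use the bound $\PP(|Z|^2>x)\le2^{d/2}e^{-x/4}$, and the fact that $L$ and $\ell$ exceed a large absolute constant.

\begin{proof}[Proof of Theorem \ref{thm:freq}]
Restrict the model to the line through $\theta$ in the direction of $\xi$. It then suffices to treat $d=1$ at the origin, assuming \eqref{eq:hyp} on $[-L/2,L/2]$. By conjugation we may take $\xi>0$. We may also take $\xi\le\omega-1$, since the bound is otherwise trivial.

On the rectangle $D=\{z=\theta+it:|\theta|\le L/2,\ 0\le t\le\omega\}$ define, for each $x$, the $C^1$ function
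\[
U(z)=g(x;\theta)\exp\big(itS_\theta(x)+t^2/2\big).
\]
By \eqref{eq:basic}, $\partial_\theta U=(S_\theta-itJ_\theta)U$. Also $i\partial_tU=(it-S_\theta)U$. With $\bar\partial=\frac12(\partial_\theta+i\partial_t)$ we obtain
\[
\bar\partial U=\tfrac{it}2(1-J_\theta)U .
\]
Put $u=\int U\,d\mu$ and $b=\int\bar\partial U\,d\mu$. Then $u=1$ on the real axis, and
\[
|u|\le\int|U|\,d\mu=e^{t^2/2},\qquad |b|\le\int|\bar\partial U|\,d\mu\le\eps te^{t^2/2}.
\]
Let $w(z)=\exp(i\omega z-\cosh(z/\omega))$. Since $\cos(t/\omega)\ge\frac12$ on $D$,
\[
|w(z)|\le\exp\big(-\omega t-\tfrac12\cosh(\theta/\omega)\big),\qquad |w(i\xi)|\ge e^{-\omega\xi-1}.
\]
Apply the Cauchy--Pompeiu formula to $Uw$ and integrate in $x$; the bounds above justify Fubini's theorem. Subtracting Cauchy's formula for $w$ gives
\[
(u(i\xi)-1)w(i\xi)=\frac1{2\pi i}\oint_{\partial D}\frac{(u-1)w}{z-i\xi}\,dz-\frac1\pi\iint_D\frac{bw}{z-i\xi}\,d\theta\,dt .
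\]

The lower side of $D$ contributes nothing. On the upper side, $|z-i\xi|\ge1$ and $|(u-1)w|\le2\eps e^{-\cosh(\theta/\omega)/2}$, so it contributes at most $C\omega\eps$. On the vertical sides, $\cosh(\theta/\omega)=\cosh(\omega/4)\ge\omega^2$. There $|(u-1)w|\le2\eps$, and the contribution is at most $C\eps$.

Finally, $|bw|\le\eps te^{-\omega t/2}e^{-\cosh(\theta/\omega)/2}$ on $D$. This function has supremum and integral at most $C\eps$. Splitting $D$ according to whether $|z-i\xi|\le1$ shows that the area integral is at most $C\eps$.

Hence $|u(i\xi)-1|\le C\omega\eps e^{\omega\xi}$. Multiply by $e^{-\xi^2/2}$ and recall that $\eps=e^{-\omega^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BE}]
Write $S=v\cdot S_0$. We use the truncation inequality $\PP(|S|\ge2/s)\le s^{-1}\int_{-s}^s(1-\E e^{itS})\,dt$ with $s=4/L$. By Theorem~\ref{thm:freq} it gives
\begin{equation}\label{eq:tail}
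\PP_0(|S|\ge L/2)\le C/L^2 .
\end{equation}
We may therefore replace $S$ by $\tilde S=S\,\mathbb I\{|S|<L/2\}$. Let $T=\omega-\sqrt{5\log L}$. By Theorem~\ref{thm:freq} and \eqref{eq:tail},
\begin{equation}\label{eq:cf}
\big|\E_0e^{it\tilde S}-e^{-t^2/2}\big|\le\min\big(L|t|,\,C/L^2\big)\qquad\text{for }|t|\le T .
\end{equation}

Let $K(x)=(\sin\pi x/\pi x)^2=\int_{-1}^1(1-|t|)e^{2\pi itx}dt$, which has integral one. By \cite[Lemma 5 and Theorem 6]{Va85} there is an odd function
\[
H(x)=\int_{-1}^1\beta(t)\frac{\sin2\pi tx}{\pi t}\,dt,\qquad0\le\beta\le1,
\]
such that $|\sgn x-H(x)|\le K(x)$ for all $x$. Let $H_a(x)$ and $K_a(x)$ be the values of $H$ and $K$ at $T(x-a)/2\pi$. Since $K(0)=1$, we have $|2\,\mathbb I\{x>a\}-1-H_a(x)|\le K_a(x)$ everywhere. Thus
\[
2|\PP_0(\tilde S>a)-\PP(Z>a)|\le\E_0K_a(\tilde S)+|\E_0H_a(\tilde S)-\E H_a(Z)|+|\E[H_a(Z)-\sgn(Z-a)]| .
\]
By \eqref{eq:cf}, the first term is at most $\E K_a(Z)+C/L^2\le\sqrt{2\pi}/T+C/L^2$, and the second is at most $C(\log L)/L^2$. By oddness, the third is at most
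\[
\int_0^\infty K\Big(\frac{Ty}{2\pi}\Big)|\phi(a+y)-\phi(a-y)|\,dy\le C\int_0^\infty\frac{\min(y,1)}{1+T^2y^2}\,dy\le C\,\frac{\log L}L .
\]
As $1/T\le1/\omega+C(\log L)/L$, this proves \eqref{eq:BE}.

For the lower bound, note that a law with an atom of mass $p$ is at Kolmogorov distance at least $p/2$ from every continuous law. Apply this to \eqref{eq:atom}. For $d>1$, take the product of that model with a Gaussian shift in the other coordinates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chi}]
Put
\[
N=\lfloor\ell/2\rfloor,\qquad\alpha=\frac1{2N+\sqrt{Nd}},\qquad\lambda_1=N\alpha\le\min\big(\tfrac12,\sqrt{N/d}\big).
\]
Let $q(z)=(|z|^2-d)/2$ and $m(\lambda)=\E e^{\lambda q(Z)}=e^{-\lambda d/2}(1-\lambda)^{-d/2}$. For $|\lambda|\le\lambda_1$ we have $m(\lambda)\le e^{\lambda^2d/2}\le e^{N/2}$. Fix a $C^1$ function $\psi:\R\to[0,1]$ with $\psi=1$ on $(-\infty,1]$, $\psi=0$ on $[2,\infty)$ and $|\psi'|\le2$. We first prove that
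\begin{equation}\label{eq:mom}
\Big|\E_0\big[e^{j\alpha q(S_0)}\psi(\alpha q(S_0))\big]-m(j\alpha)\Big|\le Ce^{j-N/2}\qquad\text{for integers }0\le j\le N/20 .
\end{equation}

\emph{Step 1: a Stein identity.} Let $\lambda_0=j\alpha$. We treat two cases in parallel:
\begin{align*}
&\text{(a)}\quad F_\lambda(q)=e^{(\lambda_0-\lambda)q}\,\psi(\alpha q), &&0\le\lambda\le\lambda_0;\\
&\text{(b)}\quad F_\lambda(q)=e^{(\lambda_0-\lambda)q}\,(1-\psi(\alpha q)), &&\lambda_0\le\lambda\le\lambda_1 .
\end{align*}
For $\lambda>0$, let $\pi_\lambda$ be the density of $\mathcal N(0,\frac\lambda{1-\lambda}I)$, and put
\[
G(\lambda,\theta,z)=\pi_\lambda(\theta)\,m(\lambda)\,F_\lambda(q(z)),\qquad v(\lambda,\theta,z)=\tfrac12(z+\theta/\lambda).
\]
As a function of $\theta$, the product $Ge^{\theta\cdot z-|\theta|^2/2}$ is the density of $\mathcal N(\lambda z,\lambda I)$ times a factor depending only on $z$. These densities satisfy the continuity equation with velocity $v$, which is the velocity of $\lambda\mapsto\lambda z+\sqrt\lambda Z$. Therefore
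\begin{equation}\label{eq:cont}
\partial_\lambda G+\dv_\theta(Gv)+G\,v\cdot(z-\theta)=0 .
\end{equation}

Let $M_\theta=\theta+S_\theta$, whose Jacobian matrix is $I-J_\theta$. Let $\kappa:\R^d\to[0,1]$ be $C^1$, supported in $B_R$ and equal to $1$ on $B_{R/2}$, with $|\nabla\kappa|\le3/R$. Take the test function $f=\kappa Gv$, evaluated at $z=M_\theta$. By \eqref{eq:cont} and the chain rule,
\[
\T(f,g)=-\kappa\,\partial_\lambda G+\pi_\lambda m(\lambda)\,\mathcal E,
\]
where
\[
\mathcal E=F_\lambda\,v\cdot\nabla\kappa+\kappa F_\lambda'\,z^\top(I-J_\theta)v+\tfrac12\kappa F_\lambda\tr(I-J_\theta).
\]
For each $x$ we have $\int\T(f,g)\,g\,d\theta=0$. Integrate this identity in $\lambda$ and $x$; the bounds in Step~2 justify Fubini's theorem. We find that $A(\lambda)=\int\kappa(\theta)\,\E_\theta G(\lambda,\theta,M_\theta)\,d\theta$ is absolutely continuous, with
\[
A'(\lambda)=m(\lambda)\int\pi_\lambda(\theta)\,\E_\theta\mathcal E\,d\theta .
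\]

\emph{Step 2: the error.} In both cases, with $F_\lambda$ and $F'_\lambda$ evaluated at $q=q(z)$,
\begin{equation}\label{eq:F}
|F_\lambda|+|z||F_\lambda'|+\frac{|z|^2|F_\lambda'|}{\sqrt d}\le Ce^{N/2},\qquad
|z||F_\lambda|\le Ce^{N/2}\big(\sqrt d+|\lambda-\lambda_0|^{-1/2}\big).
\end{equation}
Indeed, if $q\le2/\alpha$, then $|z|^2\le13Nd$, $|F_\lambda|\le e^{2j}\le e^{N/10}$ and $|F'_\lambda|\le3\lambda_1e^{N/10}$. If $q>2/\alpha$, then $F_\lambda$ vanishes in case (a). In case (b) it equals $e^{-\beta q}$ with $\beta=\lambda-\lambda_0\le\lambda_1$, and \eqref{eq:F} follows from $|z|^2e^{-\beta q}=(d+2q)e^{-\beta q}\le d+1/\beta$.

The variance $\lambda/(1-\lambda)$ is at most $2\lambda\le2\sqrt{\ell/d}$. Hence
\[
\int|\theta|^2\pi_\lambda\le2\lambda d,\qquad\int_{|\theta|>R/2}\pi_\lambda\le\PP\big(|Z|^2>d\ell^{3/2}/8\big)\le\delta^2 ,
\]
and so $\int|\nabla\kappa|^2\pi_\lambda\le\delta^2d^{-1/2}$. Now \eqref{eq:hyp2}, \eqref{eq:F} and the Cauchy--Schwarz inequality give
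\begin{align*}
|A'(\lambda)|&\le Ce^N\int\pi_\lambda\Big\{\frac{\delta}{d^{1/4}}\Big(\sqrt d+\frac{|\theta|}\lambda\Big)+\delta\sqrt d+|\nabla\kappa|\Big(\sqrt d+|\lambda-\lambda_0|^{-1/2}+\frac{|\theta|}\lambda\Big)\Big\}d\theta\\
&\le C\delta e^N\big(\sqrt d+d^{1/4}\lambda^{-1/2}+|\lambda-\lambda_0|^{-1/2}\big).
\end{align*}
The integral of the last expression over $(0,\lambda_1)$ is at most $C\delta e^N\sqrt N\le Ce^{-N/2}$.

By Scheff\'e's lemma, $(\lambda,\theta)\mapsto\E_\theta F_\lambda(q(M_\theta))$ is bounded and continuous. Thus, whenever $0$ is in its range of $\lambda$, the function $A$ extends continuously to $0$ with value $\E_0F_0(q(S_0))$. Write $A_a$ and $A_b$ for the two cases. Then $A_a(0)$ is the expectation in \eqref{eq:mom}, and
\[
A_a(\lambda_0)+A_b(\lambda_0)=m(\lambda_0)\big(1+O(\delta^2)\big),\qquad0\le A_b(\lambda_1)\le m(\lambda_1)e^{j-N}\le e^{j-N/2}.
\]
Each of $A_a$ and $A_b$ varies by at most $Ce^{-N/2}$, so \eqref{eq:mom} follows.

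\emph{Step 3: from moments to distribution functions.} Let $\nu$ and $\nu^*$ be the laws of $e^{\alpha q(S_0)}$ and $e^{\alpha q(Z)}$, each multiplied by $\psi(\log y)$. They are carried by $[y_0,e^2]$, where $y_0=e^{-\alpha d/2}<1$. The estimate \eqref{eq:mom} applies in particular to the Gaussian shift model. Hence both measures have mass at least $1-Ce^{-N/2}$, and their moments of order $j\le n:=\lfloor N/20\rfloor$ differ by at most $Ce^{j-N/2}$.

Introduce the angle $t\in[0,\pi]$ by $\cos t=(e^2+y_0-2y)/(e^2-y_0)$. The two coefficients of this affine function of $y$ have absolute sum at most $2$. By the Chebyshev recursion, $\cos jt$ is a polynomial of degree $j$ in $y$ whose coefficients have absolute sum at most $5^j$. Therefore
\[
\Big|\int\cos jt\;d(\nu-\nu^*)\Big|\le C(5e)^je^{-N/2}\le Ce^{-N/4}\qquad(0\le j\le n).
\]

We claim that the density of $t$ under $\nu^*$ is at most $C\sqrt N$. Let $p$ be the Gamma density of $s=|Z|^2/2$, so that $y=y_0e^{\alpha s}$. We have
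\[
\frac{dy}{dt}=\sqrt{(y-y_0)(e^2-y)}\le e\sqrt{y\min(1,\alpha s)}.
\]
The density in question is thus at most $(e/\alpha)\,p(s)y^{-1/2}\sqrt{\min(1,\alpha s)}$. Now $p(s)y^{-1/2}=m(-\alpha/2)\tilde p(s)$, where $m(-\alpha/2)\le2$ and $\tilde p$ is the Gamma density with shape $d/2$ and rate $1+\alpha/2$. By Stirling's formula, $\sqrt s\,\tilde p(s)\le C$ for all $d$, and $\tilde p\le C/\sqrt d$ for $d\ge2$. We get the bound $C/\sqrt\alpha$ if $d\le N$, and $C/(\alpha\sqrt d)$ if $d>N$. Both are at most $C\sqrt N$.

Symmetrize the two measures under $t\mapsto-t$. The indicator of any arc has a majorant and a minorant that are trigonometric polynomials of degree at most $n$, each at $L^1$ distance $2\pi/(n+1)$ from it \cite[Chapter 1]{Mo94}. Their coefficients are bounded by $2$. So on every arc the two measures differ by at most $C\sqrt N/n+Cne^{-N/4}\le C/\sqrt\ell$. This proves \eqref{eq:chi}.

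\emph{Step 4: the lower bound.} For $d=1$, use \eqref{eq:atom} with $\eps=\delta/2$. For $d\ge16\ell$, put $\tau=4\sqrt{\ell/d}\le1$ and $d\mu=(1+\cos(\tau|x|^2/2))\,dx$. Take $g(x;\theta)=\phi(x-\theta)/\rho(\theta)$, with normalizing constant
\[
\rho(\theta)=1+\mathrm{Re}\Big[(1-i\tau)^{-d/2}\exp\Big(\frac{i\tau|\theta|^2}{2(1-i\tau)}\Big)\Big].
\]
The bracket has modulus at most $(1+\tau^2)^{-d/4}\le\delta^2$. On $B_R$ we therefore have
\[
\|J_\theta-I\|=\|\nabla^2\log\rho\|\le C\delta^2(\tau+\tau^2R^2)\le C\delta^2\ell^3/\sqrt d\le\delta/(2\sqrt d).
\]
Here $S_0(x)=x$, and $|S_0|^2/2$ has density $(1+\cos\tau s)p(s)/\rho(0)$. The interval $[d/2,d/2+\sqrt d]$ contains a subinterval of length $2\pi/(3\tau)$ on which $\cos\tau s\ge\frac12$. There this density exceeds $p$ by at least $p/4\ge c/\sqrt d$. The Kolmogorov distance is thus at least $c/(\tau\sqrt d)\ge c/\sqrt\ell$.
\end{proof}

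\begin{proof}[Proof of Theorem \ref{thm:LC}]
Since $d\le L^{2/3}$, every factor of the form $L^{Cd}$ below is at most $\eps^{-1/100}$.

\emph{Step 1: the size of the score.} Let $|\theta|\le\sqrt L$. By Theorem~\ref{thm:freq},
\begin{equation}\label{eq:low}
\big|\E_\theta e^{i\xi\cdot S_\theta}-e^{-|\xi|^2/2}\big|\le\eps^{1/5}\qquad\text{for }|\xi|\le\omega/2 .
\end{equation}
Averaging over $\xi\sim\mathcal N(0,sI)$ with $0<s\le1$ gives
\[
\big|\E_\theta e^{-s|S_\theta|^2/2}-(1+s)^{-d/2}\big|\le\eps^{1/5}+2\PP(|Z|>\omega/2)\le\eps^{1/10}.
\]
For $s=1/L$ this gives $\E_\theta[1-e^{-|S_\theta|^2/2L}]\le d/L$. For $s=d^{-1/2}$ it gives $\E_\theta e^{(d-|S_\theta|^2)/(2\sqrt d)}\le C$. Consequently
\begin{equation}\label{eq:size}
\PP_\theta(|S_\theta|>r)\le Cd/L,\qquad\E_\theta(d-|S_\theta|^2)_+\le C\sqrt d .
\end{equation}

\emph{Step 2: comparison of two parameters.} Let $|\theta|\le r$ and $|w|\le2r$. Let $\mathcal A_w$ be the event $\int_0^1\|J_{\theta+sw}-I\|\,ds\le\sqrt\eps$. On $\mathcal A_w$,
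\begin{equation}\label{eq:taylor}
|S_{\theta+w}-S_\theta+w|\le L\sqrt\eps,\qquad\Big|\log\frac{g_{\theta+w}}{g_\theta}-w\cdot S_\theta+\frac{|w|^2}2\Big|\le L\sqrt\eps .
\end{equation}
Suppose that $\mathcal A_w$ fails and $|S_\theta|\le r$. Until the first $s$ at which the integral reaches $\sqrt\eps$, Taylor's formula gives $g_{\theta+sw}\ge e^{-4r^2-1}g_\theta$. Hence
\[
\sqrt\eps\,g_\theta\le e^{4r^2+1}\int_0^1\|J_{\theta+sw}-I\|\,g_{\theta+sw}\,ds .
\]
Integrating in $x$ and using \eqref{eq:hyp}, we obtain
\begin{equation}\label{eq:bad}
\PP_\theta(\mathcal A_w^c,\ |S_\theta|\le r)\le e^{4r^2+1}\sqrt\eps\le\eps^{1/3}.
\end{equation}

\emph{Step 3: band-limited noise.} Let $b=\omega/(4\sqrt d)$ and $h(\xi)=\prod_j\cos(\pi\xi_j/2b)\,\mathbb I\{|\xi_j|\le b\}$. Normalize $|\hat h|^2$ to be a probability density and average it over rotations. Call the result $k$, and let $V\sim k$ be independent of everything else. The characteristic function of $V$ vanishes outside $B_{\omega/2}$. By Plancherel's identity and Fourier inversion,
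\[
\E|V|^2=\frac{\int|\nabla h|^2}{\int h^2}=\frac{2\pi^2d^2}L,\qquad\int|k(\cdot+w)-k|\le\omega|w|,\qquad k,\ |\nabla k|\le\omega^{d+1}.
\]
Let $p_\theta$ be the continuous density of $S_\theta+V$ under $\PP_\theta$, and $p$ that of $Z+V$. By \eqref{eq:low} and Fourier inversion,
\begin{equation}\label{eq:dens}
\sup|p_\theta-p|\le\omega^d\eps^{1/5}\le\eps^{1/6}\qquad\text{for }|\theta|\le\sqrt L .
\end{equation}

We also need two bounds for $U$ uniform on the unit sphere. With $y=|z|^2/(2d)$,
\[
\E e^{z\cdot U}=\sum_{j\ge0}\frac{y^j}{j!}\prod_{0\le i<j}\Big(1+\frac{2i}d\Big)^{-1}.
\]
The product lies between $1-j(j-1)/d$ and $1$. Hence
\begin{equation}\label{eq:sphere}
e^y(1-y^2/d)\le\E e^{z\cdot U}\le e^y .
\end{equation}

\emph{Step 4: from the model to the Gaussian shift.} We use the kernel $x\mapsto S_0(x)+V$. Let $|\theta|\le r$. By \eqref{eq:size}, \eqref{eq:taylor} and \eqref{eq:bad} with $w=-\theta$, under $\PP_\theta$,
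\[
\dTV(S_0+V,\ \theta+S_\theta+V)\le Cd/L .
\]
By \eqref{eq:dens},
\[
\dTV(S_\theta+V,\ Z+V)=\int(p-p_\theta)_+\le(2L)^d\eps^{1/6}+\PP(|Z+V|>L)\le C/L .
\]
The chi-square divergence of $Z+aU$ from $Z$ is $\E e^{a^2U\cdot U'}-1$, where $U'$ is an independent copy of $U$. By \eqref{eq:sphere} it is at most $e^{a^4/2d}-1$. Hence $\dTV(Z+aU,Z)\le a^2/\sqrt d$ for every $a$. Conditioning on $|V|$ gives
\[
\dTV(Z+V,Z)\le\E|V|^2/\sqrt d\le Cd^{3/2}/L .
\]
These three estimates bound the first deficiency.

\emph{Step 5: from the Gaussian shift to the model.} By Jensen's inequality, $p(0)=\E\phi(V)\ge e^{-Cd}$. So \eqref{eq:dens} gives $|p_y(0)/p(0)-1|\le\eps^{1/7}$ for $|y|\le\sqrt L$. For such $y$ define
\[
K(y,dx)=\frac{k(S_y(x))}{p_y(0)}\,g(x;y)\,d\mu(x).
\]
This is a probability measure because $k$ is even. For other $y$ let $K(y,\cdot)=\PP_0$.

Fix $|\theta|\le r$ and write $S=S_\theta$. The image of $\mathcal N(\theta,I)$ under $K$ dominates the measure $D\,d\PP_\theta$, where
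\[
D=\int_{|w|\le2r}\phi(w)\,\frac{g_{\theta+w}}{g_\theta}\,\frac{k(S_{\theta+w})}{p_{\theta+w}(0)}\,dw .
\]
Its distance from $\PP_\theta$ is therefore at most $\E_\theta(1-D)_+$. We compare $D$ with
\[
D^*=\int_{|w|\le2r}\phi(w)\,e^{w\cdot S-|w|^2/2}\,\frac{k(S-w)}{p(0)}\,dw .
\]
On $\{|S|\le r\}$ we have $e^{w\cdot S-|w|^2/2}\,\omega^{d+1}/p(0)\le\eps^{-1/50}$. So the integrand of $D^*$ is at most $\eps^{-1/50}\phi(w)$. By \eqref{eq:taylor}, on $\mathcal A_w$ the two integrands differ by at most $C\eps^{1/7-1/50}\phi(w)$. Together with \eqref{eq:bad}, this gives
\[
\E_\theta\big[(D^*-D)_+;\ |S|\le r\big]\le\eps^{1/10}.
\]

The expression $\phi(w)e^{w\cdot S-|w|^2/2}$ is invariant under $w\mapsto S-w$. Let $V'$ have the radial density $k\phi/p(0)$. As $\phi$ is radially decreasing, $\E|V'|^2\le\E|V|^2$. Since $d^{1/4}\le r$, for fixed $S$ with $|S|\le r$ we have
\[
D^*\ge\E\big[e^{V'\cdot S-|V'|^2/2};\ |V'|^2\le\sqrt d\big].
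\]
Let $a^2\le\sqrt d$. The quantity $\E e^{aU\cdot S}$ increases with $|S|$, so we may replace $|S|^2$ by $\min(|S|^2,d)$ and apply \eqref{eq:sphere}:
\[
e^{-a^2/2}\,\E e^{aU\cdot S}\ge1-\frac{a^2(d-|S|^2)_+}{2d}-\frac{a^4}{4d}.
\]
With Markov's inequality for $|V'|^2$, this yields
\[
1-D^*\le\E|V|^2\Big(\frac2{\sqrt d}+\frac{(d-|S|^2)_+}d\Big)\qquad\text{on }\{|S|\le r\}.
\]
By \eqref{eq:size} we conclude that $\E_\theta(1-D)_+\le Cd^{3/2}/L$. This completes the upper bound.

\emph{Step 6: the lower bound.} Let $a=4\sqrt L$. By the Minkowski--Hlawka theorem \cite[Chapter VI]{Ca59}, there is a lattice $\Gamma^*$ with covolume at most $\vol(B_a)$ and no nonzero vector shorter than $a$. It has at most $(2j+3)^d$ points in $B_{(j+1)a}$. Since $(1+s)e^{-s/2}\le4e^{-s/4}$,
\[
\eta\le4\sum_{j\ge1}(2j+3)^de^{-4j^2L}\le\eps/2 .
\]
So the corresponding lattice model of Section~\ref{sec:lattice} is $\eps$-quadratic.

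Put $s_0=d/(4ea)$. We have $|\Gamma||\Gamma^*|=(2\pi)^d$ and $\vol(B_1)\le(2\pi e/d)^{d/2}$, whence $\vol(B_{s_0})/|\Gamma|\le(eas_0/d)^d\le\frac14$. For every $\theta$ it follows that
\begin{equation}\label{eq:far}
\PP\big(\dist(\theta+Z,\Gamma)\le s_0\big)\le\frac1{|\Gamma|}\int_{B_{s_0}}\rho(\theta-w)\,dw\le\frac13 .
\end{equation}

Let $Q(s)=\PP(|Z+se_1|^2\le d)$. The variable $|Z+se_1|^2$ has law $\chi^2_{d+2\Pi}$, where $\Pi$ is Poisson with mean $s^2/2$. By Stirling's formula,
\[
\PP(\chi^2_{d+2j}\le d)-\PP(\chi^2_{d+2j+2}\le d)=\frac{e^{-d/2}(d/2)^{d/2+j}}{(d/2+j)!}\ge\frac c{\sqrt d}\qquad(0\le j\le\sqrt d),
\]
and these differences are positive for all $j$. Hence
\begin{equation}\label{eq:Q}
Q(0)-Q(s)\ge c\,\E\min(\Pi,\sqrt d)/\sqrt d\ge c\min(1,s^2/\sqrt d).
\end{equation}

Suppose that a kernel $K$ maps $\PP_\theta$ to within $\Delta$ of $\mathcal N(\theta,I)$ for all $\theta\in B_r$. Draw $\vartheta\sim\mathcal N(0,I)$, then $X\sim\PP_\vartheta$, then $Y'\sim K(X,\cdot)$. Also put $Y=\vartheta+Z$, with $Z$ independent of $\vartheta$. The laws of $(\vartheta,Y')$ and $(\vartheta,Y)$ are at total variation distance at most
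\[
\Delta':=\Delta+\PP(|\vartheta|>r)\le\Delta+L^{-2}.
\]
The event $\{2|\vartheta-Y/2|^2\le d\}$ has probability $Q(0)$. Given $(X,Y')$, the density of $\vartheta$ is at most $(1+\eta)/(1-\eta)\le1+2\eps$ times that of $\mathcal N(X/2,I/2)$. Therefore
\[
Q(0)-\Delta'\le\PP\big(2|\vartheta-Y'/2|^2\le d\big)\le\E\,Q\big(|X-Y'|/\sqrt2\big)+2\eps .
\]
Since $X\in\Gamma$, \eqref{eq:far} gives $\PP(|X-Y'|>s_0)\ge\frac23-\Delta'$. By \eqref{eq:Q}, either $\Delta'\ge\frac13$ or
\[
\Delta'+2\eps\ge c\,s_0^2/\sqrt d\ge c\,d^{3/2}/L .
\]
In both cases $\Delta\ge c\,d^{3/2}/L$.
\end{proof}

\end{document}
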